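# The cost of learning the covariance function in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean square-error (MSE) of Gaussian process prediction when the hyperparameters are unknown. The hybrid Cramér–Rao bound (HCRB) of Wågberg, Zachariah, Schön and Stoica accounts for learning the mean function but not the covariance function, and it requires a predictor of constant bias. We derive a finite-sample bound on the locally averaged MSE that holds for every predictor and contains the missing term. We also give conditions under which maximum likelihood attains it. For sums of kernels with a linear mean, this determines the minimax excess over the HCRB for every design and test point, within a bounded factor that tends to one as the Fisher information grows. In a Matérn example with unknown length scale, the new term is asymptotic to $\sigma^2/((2\nu+1)N)$, whereas the correction in the HCRB is $O(N^{-2})$.

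## 1 Introduction

Suppose that a function is observed through
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,N,\tag{1}$$
and that $f_\star=f(x_\star)$ is to be predicted. In Gaussian process regression, $f$ is a Gaussian process and the $e_i$ are independent $\mathcal N(0,\sigma^2)$ errors (Rasmussen and Williams, 2006). With known hyperparameters, the smallest possible MSE is the predictive variance. In practice they are fitted to the same data, and the error is larger.

Wågberg et al. (2017) bounded this increase from below. Their correction involves derivatives with respect to the mean parameters only. It is the same whether or not the covariance parameters are known, and it vanishes for the common zero-mean model.

We supply the covariance term and show that no predictor can avoid it (Result 2). We then show that its leading constant is the right one (Result 3). For sums of kernels this needs no assumption on the inputs, the kernels or the sample size (Result 4). It also holds in a densely sampled Matérn model whose length scale cannot be estimated consistently (Result 5).

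## 2 Problem formulation and earlier work

Write $\theta=(\alpha,\eta)$, where $\alpha\in\mathbb R^q$ parameterizes the mean function and $\eta\in\mathbb R^r$ parameterizes the kernel and the noise variance. Let $m$ and $m_\star$ be the means of $y$ and $f_\star$. Let $\Sigma=K+\sigma^2I\succ0$ be the covariance of $y$, and put $k_\star=\operatorname{Cov}(y,f_\star)$. These quantities are assumed twice continuously differentiable on an open parameter set. Put $d_\star=\partial m_\star/\partial\alpha$ and $D=\partial m/\partial\alpha^\top$, and assume that $D$ has full column rank.

We call the mean *linear* if it is linear in $\alpha$ and $\alpha$ ranges over all of $\mathbb R^q$. This includes the zero mean, with $q=0$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

A predictor $\hat f$ is any measurable function of $y$. Its error is $\mathrm{MSE}(\hat f)=\mathbb E(\hat f-f_\star)^2$ and its bias is $b=\mathbb E(\hat f-f_\star)$. Both are functions of $\theta$. For known $\theta$, the best predictor is $\check f=m_\star+w^\top(y-m)$ with $w=\Sigma^{-1}k_\star$, and its MSE is the predictive variance $\sigma^2_{\star|y}$.

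The main theorem of Wågberg et al. (2017), in the form proved in their Appendix A, says that a predictor of constant bias satisfies
$$\mathrm{MSE}(\hat f)\ge\mathrm{HCRB}\triangleq\sigma^2_{\star|y}+g^\top M^{-1}g,\qquad g=d_\star-D^\top w,\quad M=D^\top\Sigma^{-1}D.\tag{2}$$

To see what (2) discards, define
$$a=M^{-1}g,\qquad \omega=w+\Sigma^{-1}Da,\qquad f^\circ(\theta)=m_\star+\omega^\top(y-m).\tag{3}$$
The vector $\omega$ contains the universal kriging weights for the linearized mean. It solves
$$\Sigma\omega-Da=k_\star,\qquad D^\top\omega=d_\star.\tag{4}$$

**Result 1.** *At any $\theta$ where the MSE of $\hat f$ is finite,*
$$\mathrm{MSE}(\hat f)=\mathrm{HCRB}+\big(b^2+2a^\top\nabla_\alpha b\big)+\operatorname{Var}(\hat f-f^\circ).\tag{5}$$

*Proof.* The score $s_\alpha=D^\top\Sigma^{-1}(y-m)$ has covariance $M$, and $f^\circ=\check f+a^\top s_\alpha$. The likelihood ratio of a Gaussian shift is continuously differentiable in $L^2$. Hence $b$ is continuously differentiable in $\alpha$, with $\nabla_\alpha b=\mathbb E[\hat fs_\alpha]-d_\star$. By (4), $\mathbb E[f^\circ s_\alpha]=d_\star$, so $\nabla_\alpha b=\mathbb E[(\hat f-f^\circ)s_\alpha]$.

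Since $f_\star-\check f$ is centred and independent of $y$,
$$\mathrm{MSE}(\hat f)=\sigma^2_{\star|y}+\mathbb E(\hat f-f^\circ+a^\top s_\alpha)^2.$$
Expand the square and use $\mathbb E(\hat f-f^\circ)=b$. ∎

**Remarks:** Identity (5) rearranges known decompositions (Kackar and Harville, 1984; Wågberg et al., 2017). It gives (2) when $b$ is constant.

It also shows what form an improvement must take. For a linear mean and a fixed guess $\eta_0$, the predictor $\omega(\eta_0)^\top y$ is unbiased everywhere and attains (2) at $\eta_0$. A larger bound can therefore hold for all unbiased predictors only as an average or a maximum over $\eta$.

**Example 1.** Consider the periodic Matérn model (Stein, 1999, Section 6.7), with
$$k(x,x')=\eta_1\sum_{n\in\mathbb Z}(\kappa^2+n^2)^{-\gamma/2}\cos n(x-x'),\qquad\gamma=2\nu+1>1.$$
The mean is an unknown constant, the inputs are $x_i=2\pi i/N$, and $x_\star$ is one of them. The constant vector is an eigenvector of $K$, with eigenvalue $\lambda_0\ge N\eta_1\kappa^{-\gamma}$. Thus $g=\sigma^2/(\lambda_0+\sigma^2)$ and $M=N/(\lambda_0+\sigma^2)$, so that
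$$g^\top M^{-1}g=\frac{\sigma^4}{N(\lambda_0+\sigma^2)}=O(N^{-2}).$$
We shall see that the actual cost of learning is of order $N^{-1}$.

For plug-in predictors, the last term of (5) has a classical trace approximation (Kackar and Harville, 1984; Prasad and Rao, 1990; Zimmerman and Cressie, 1992). Das et al. (2004) justify it asymptotically for linear mixed models, under conditions that they verify for balanced and certain longitudinal designs. Rivera (2026) obtains it under dense sampling, assuming that the estimator can be linearized and that the parameters which cannot be learned have a negligible effect. These works describe particular predictors and do not exclude better ones.

Among lower bounds, the general Cramér–Rao inequality for prediction (see Onzon, 2013a) reduces here to (2). Bar and Tabrikian (2015) sharpen the hybrid bound within the class of risk-unbiased estimators. Onzon (2013b) studies the asymptotic efficiency of plug-in forecasts in locally asymptotically normal families.

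Our aim is a bound that holds for all predictors at each $N$, together with a finite-sample proof that it is sharp.

## 3 Prediction errors after learning the covariance

For $i,j\le r$, let $\partial_i=\partial/\partial\eta_i$ and
$$A_i=\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2},\qquad v_i=\Sigma^{1/2}\partial_i\omega,\qquad v_{ij}=\Sigma^{1/2}\partial_i\partial_j\omega.$$
The Fisher information for $\eta$ is $J_{ij}=\frac12\operatorname{tr}(A_iA_j)$. The matrix $H_{ij}=v_i^\top v_j$ measures the sensitivity of the prediction to $\eta$. Define
$$P=(J+I)^{-1},\qquad\Delta=\operatorname{tr}(PH).\tag{6}$$

Let $\rho=\varphi^2$ be a probability density on the parameter set, where $\varphi$ is continuously differentiable and compactly supported. Write $\langle\cdot\rangle$ for the average under $\rho$. Where $\rho>0$, put
$$\tau=\Big\|\sum_{i,j}P_{ij}A_iA_j\Big\|,\qquad
\xi=\sum_{i,j}\Big[\frac{\partial_i(\rho P_{ij})}{\rho}v_j+P_{ij}(v_{ij}+A_iv_j)\Big],\qquad
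\zeta=\frac{\operatorname{div}_\alpha(\rho a)}{\rho}.\tag{7}$$

**Result 2.** *For every $N$ and every predictor, with the convention $0/0=0$,*
$$\boxed{\ \langle\mathrm{MSE}(\hat f)\rangle\ \ge\ \langle\mathrm{HCRB}\rangle+\frac{\langle\Delta\rangle^2}{\langle(1+\tau)\Delta+|\xi|^2\rangle}-\langle\zeta^2\rangle.\ }\tag{8}$$
*In each of the following cases, $\rho$ may be a density for $\eta$ alone and the term $\langle\zeta^2\rangle$ is omitted:*

*(i) the bias is constant, and $\alpha$ is fixed at any value;*

*(ii) the mean is linear, the predictor is arbitrary, and the left side is replaced by its supremum over $\alpha$.*

**Remarks:** First, case (i) has exactly the hypothesis of (2). The added term is strictly positive unless $\partial\omega/\partial\eta$ vanishes wherever $\rho>0$.

Second, $\Delta$ is the classical approximation $\operatorname{tr}(J^{-1}H)$ with $J+I$ in place of $J$. The change is negligible when $J$ is large, and it keeps the bound meaningful when $J$ is singular. The terms in (7) require only two derivatives of the model.

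Third, the proof uses a weighted van Trees inequality (Bobrovsky et al., 1987; Gill and Levit, 1995; Aharon and Tabrikian, 2024). For the averaging of the bias term, compare Ben-Haim and Eldar (2009). The covariance score is even in $y-m$, while $\partial_if^\circ$ is odd, which is why (2) has no covariance term. We recover that term by using a weight that is linear in the data.

*Proof.* We may assume that the left side is finite. We bound the last two terms of (5) separately.

For fixed $\eta$, integration by parts in $\alpha$ gives
$$\int\rho\,(b^2+2a^\top\nabla_\alpha b)\,d\alpha=\int\rho\,(b^2-2b\zeta)\,d\alpha\ge-\int\rho\,\zeta^2\,d\alpha.$$

For the variance term, let $z=\Sigma^{-1/2}(y-m)$, and let $s_i=\frac12(z^\top A_iz-\operatorname{tr}A_i)$ be the score for $\eta_i$. Define
$$h_i=\sum_jP_{ij}v_j,\qquad U_i=h_i^\top z=\sum_jP_{ij}(\partial_j\omega)^\top(y-m).$$
With $p=p(y|\theta)$, the product rule gives
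$$\psi\triangleq\sum_i\frac{\partial_i(\rho pU_i)}{\rho p}=\xi^\top z+T,\qquad T=\sum_i\big[(h_i^\top z)s_i-h_i^\top A_iz\big].\tag{9}$$

Here $T$ is the third-order Hermite polynomial with coefficient tensor $\frac12\sum_ih_i\otimes A_i$. It is therefore orthogonal to all affine functions of $z$. Its variance is a sum over six pairings, two of which pair $h_i$ with $h_j$:
$$\mathbb ET^2=\sum_{i,j}J_{ij}h_i^\top h_j+\sum_{i,j}h_i^\top A_jA_ih_j.$$
Similar moment formulas appear in Das et al. (2004, Lemma 3.1).

The first sum is $\operatorname{tr}(PJPH)\le\Delta$. For the second, put $\tilde v_i=\sum_j(P^{1/2})_{ij}v_j$ and $\tilde A_i=\sum_j(P^{1/2})_{ij}A_j$. The sum then equals $\sum_{i,j}(\tilde A_j\tilde v_i)^\top(\tilde A_i\tilde v_j)$. By Cauchy–Schwarz, its absolute value is at most
$$\sum_{i,j}|\tilde A_j\tilde v_i|^2\le\Big\|\sum_j\tilde A_j^2\Big\|\sum_i|\tilde v_i|^2=\tau\Delta.$$
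Consequently,
$$\big|\mathbb ET^2-\operatorname{tr}(PJPH)\big|\le\tau\Delta,\qquad\mathbb E\psi=0,\qquad\mathbb E\psi^2\le(1+\tau)\Delta+|\xi|^2.\tag{10}$$

Now integrate by parts in $\eta$, for fixed $\alpha$ and $y$. The predictor does not depend on $\eta$, and $\partial_if^\circ=v_i^\top z$. Hence
$$\big\langle\mathbb E[(\hat f-f^\circ)\psi]\big\rangle=\Big\langle\sum_i\mathbb E[U_i\,v_i^\top z]\Big\rangle=\langle\Delta\rangle.$$
Fubini's theorem applies because $\hat f-f^\circ$ and $\psi$ are square integrable under $\rho p$. For $\psi$, this follows from $|\nabla\rho|^2/\rho=4|\nabla\varphi|^2$.

Since $\mathbb E\psi=0$ at each $\theta$, Cauchy–Schwarz yields
$$\langle\Delta\rangle^2\le\langle\operatorname{Var}(\hat f-f^\circ)\rangle\,\langle\mathbb E\psi^2\rangle.$$
Together with (5) and (10), this proves (8).

In case (i), the bias term is $b^2\ge0$, and the variance argument works at fixed $\alpha$. In case (ii), apply (8) to $\rho(\eta)R^{-q}\rho_1(\alpha/R)$, where $\rho_1$ is a fixed density of the same form as $\rho$. The quantities $\mathrm{HCRB}$, $\Delta$, $\tau$, $\xi$ and $a$ do not depend on $\alpha$, and $\langle\zeta^2\rangle=O(R^{-2})$. Let $R\to\infty$. ∎

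We next show that $\mathrm{HCRB}+\Delta$ is attained. To cover dense sampling, we allow an additional covariance parameter vector $\kappa$, which may be absent. It represents parameters that cannot be learned but hardly affect the prediction, such as a Matérn length scale on a bounded interval (Zhang, 2004). Thus $\theta=(\alpha,\eta,\kappa)$, while $J$, $H$ and $\Delta$ still involve derivatives in $\eta$ only.

Let $\hat\theta$ maximize the likelihood over a product of three closed convex sets with nonempty interiors. Ties are broken by a fixed measurable rule, applied first to the covariance parameters. Put $\hat f_{\rm ML}=f^\circ(\hat\theta)$. Since $f^\circ=\check f+a^\top s_\alpha$, this is the usual plug-in predictor $\check f(\hat\theta)$ whenever $\hat\alpha$ is interior, and hence always for a linear mean.

Fix $\theta_0$ and introduce coordinates $u=(u_\eta,u_\alpha,u_\kappa)$ by
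$$\eta=\eta_0+P(\theta_0)^{1/2}u_\eta,\qquad\alpha=\alpha_0+M(\theta_0)^{-1/2}u_\alpha,\qquad\kappa=\kappa_0+u_\kappa.$$
Let $\mathcal U$ be the set over which the likelihood is maximized, in these coordinates.

From now on, $\partial_l$ means $\partial/\partial u_l$. The indices $i,j$ refer to $u_\eta$, the index $c$ to the other coordinates, and $l,l'$ to any coordinate. Define $A_l$ and $v_l$ as before, and put $\mu_l=\Sigma^{-1/2}\partial_lm$. A double subscript denotes the same expression with a second derivative in place of the first. Finally, with $m_0$ and $\Sigma_0$ evaluated at $\theta_0$, put
$$\delta(u)=|\Sigma^{-1/2}(m-m_0)|+\|\Sigma^{-1/2}(\Sigma-\Sigma_0)\Sigma^{-1/2}\|_F.$$

Suppose that, for some $L\ge1$, $0<\varepsilon\le1$ and $W>0$, the following hold throughout $\mathcal U$.

- **(C1)** $\|P(\theta_0)\|\le\varepsilon^2$, and $\mathcal U$ contains $\mathcal B=\{u:|u|\le1/(L\varepsilon),\ u_\kappa=0\}$.
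- **(C2)** $L^{-1}\Sigma_0\preceq\Sigma\preceq L\Sigma_0$, $\ |\mu_l|+\|A_l\|_F\le L$, and $|u|\le L(1+\delta(u))$.
- **(C3)** $\|A_i\|+\|A_{il}\|_F+|\mu_{ll'}|+|\operatorname{tr}(A_iA_c)|\le L\varepsilon$.
- **(C4)** $\Delta(\theta_0)\le W$, and $|v_c|+|v_{il}|\le L\varepsilon\sqrt W\,e^{L\varepsilon|u|}$.

These conditions are deterministic. They express identifiability and small curvature, and Section 4 verifies them for three classes of models. Put $\bar W=W$ for a linear mean, and $\bar W=W+\sup_{\mathcal B}g^\top M^{-1}g$ otherwise.

**Result 3.** *Under (C1)–(C4), there is a constant $C$, depending only on $L$ and the number of hyperparameters, such that*
$$\big|\mathrm{MSE}(\hat f_{\rm ML})-\mathrm{HCRB}-\Delta\big|\le C\varepsilon\bar W\quad\text{at }\theta_0,\tag{11}$$
*while every predictor satisfies*
$$\sup_{\mathcal B}\big[\mathrm{MSE}(\hat f)-\mathrm{HCRB}-\Delta\big]\ge-C\varepsilon^2\bar W.\tag{12}$$
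*For a linear mean, the supremum in (12) also extends over all $\alpha$.*

*Proof.* Inequality (11) is proved in Appendix A. We prove (12) here, holding $\kappa=\kappa_0$. Throughout, $C$ and $c_0$ denote large and small positive constants with the stated dependence.

The quantities in (8) are unchanged in the new coordinates if $P$ is replaced by $G^{-1}$, where
$$G_{ij}(u)=\tfrac12\operatorname{tr}(A_iA_j)+P_{ij}(\theta_0),\qquad G(0)=I.$$
By (C2) and (C3), throughout $\mathcal U$,
$$\partial_lG_{ij}=\tfrac12\operatorname{tr}\big(A_{il}A_j+A_iA_{jl}-A_lA_iA_j-A_lA_jA_i\big)=O(\varepsilon).\tag{13}$$

Choose $c_0\le1/L$ small enough and consider the ball $|u|\le c_0/\varepsilon$. There, (13) gives $I/2\preceq G\preceq2I$. Integrating the bounds on $\mu_{ll'}$ and $v_{il}$ along rays also gives $C^{-1}I\preceq M\preceq CI$ and $|v_i|\le C\sqrt W$.

Take $\varphi$ to be a fixed smooth bump function rescaled to this ball, so that $\langle|\nabla\rho/\rho|^2\rangle\le C\varepsilon^2$. Substitution in (7) gives
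$$\big\langle\tau\Delta+|\xi|^2\big\rangle\le C\varepsilon^2W.\tag{14}$$

For a coordinate $c$ of $u_\alpha$, differentiating (4) gives $D\,\partial_ca=\Sigma\,\partial_c\omega-(\partial_cD)a$. Hence $|\partial_ca|\le C\varepsilon(\sqrt W+|a|)$. Also $|a|^2\le Cg^\top M^{-1}g$, so
$$\langle\zeta^2\rangle\le C\varepsilon^2\big(W+\sup_{\mathcal B}g^\top M^{-1}g\big).$$

Now (12) follows from (8), (14) and the inequality $x^2/(x+y)\ge x-y$ for $x,y\ge0$. For a linear mean, use a bump function in $u_\eta$ alone and case (ii) of Result 2. ∎

**Example 1 (continued).** Section 4.2 shows that $\Delta\sim\sigma^2/(\gamma N)$ and that Result 3 applies with $\varepsilon\to0$. The correction in (2) therefore captures only a fraction $O(1/N)$ of the cost of learning in this model.

## 4 Examples

To check (C4) we need derivatives of the weights. Suppose that $\Sigma\omega'-Da'=b_1$ and $D^\top\omega'=b_2$. Projecting $\Sigma^{1/2}\omega'$ onto the range of $\Sigma^{-1/2}D$ and its orthogonal complement shows that
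$$\max\big\{|\Sigma^{1/2}\omega'|,\,|M^{1/2}a'|\big\}\le|\Sigma^{-1/2}b_1|+|M^{-1/2}b_2|.\tag{15}$$
By (4), the pair $(\partial_l\omega,\partial_la)$ solves such a system with
$$b_1=\partial_lk_\star-(\partial_l\Sigma)\omega+(\partial_lD)a,\qquad b_2=\partial_ld_\star-(\partial_lD)^\top\omega.\tag{16}$$
The pair $(\partial_i\partial_l\omega,\partial_i\partial_la)$ solves it with
$$\begin{aligned}b_1&=\partial_i\partial_lk_\star-(\partial_i\partial_l\Sigma)\omega-(\partial_i\Sigma)\partial_l\omega-(\partial_l\Sigma)\partial_i\omega+(\partial_lD)\partial_ia,\\ b_2&=-(\partial_lD)^\top\partial_i\omega.\end{aligned}\tag{17}$$

### 4.1 Sums of kernels

Let the mean be linear, and let
$$k=\eta_1k_1+\dots+\eta_{r-1}k_{r-1},\qquad\sigma^2=\eta_r\sigma_0^2,$$
where the $k_i$ are arbitrary fixed kernels and $\sigma_0^2>0$. This covers unknown signal and noise variances, additive models, and variance component models with unbalanced designs.

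After rescaling the $k_i$ and $\sigma_0^2$, any compact range of positive weights lies in $\mathcal E=[1,B]^r$ for some $B\ge2$. We maximize the likelihood over $\mathbb R^q\times[1/2,2B]^r$. Let $\lambda_{\min}\ge0$ be the minimum over $\mathcal E$ of the smallest eigenvalue of $J$, in the original coordinates.

**Result 4.** *Either $\Delta\equiv0$, in which case $\hat f_{\rm ML}$ attains the HCRB, or $\Delta>0$ everywhere and*
$$\Big(1+\frac{C}{1+\lambda_{\min}}\Big)^{-1}\le\inf_{\hat f}\sup_{\mathbb R^q\times\mathcal E}\frac{\mathrm{MSE}(\hat f)-\mathrm{HCRB}}{\Delta}\le\sup_{\mathbb R^q\times\mathcal E}\frac{\mathrm{MSE}(\hat f_{\rm ML})-\mathrm{HCRB}}{\Delta}\le1+\frac{C}{\sqrt{1+\lambda_{\min}}}.$$
*The constant $C$ depends only on $q$, $r$ and $B$.*

**Remark:** The constant does not depend on $N$, the kernels, the inputs, the test point or the conditioning of $J$. Thus $\Delta$ gives the cost of learning the covariance within a constant factor even when $J$ is singular.

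*Proof.* Fix $\theta_0\in\mathbb R^q\times\mathcal E$ and put $\varepsilon=(1+\lambda_{\min})^{-1/2}$. Then $|\eta-\eta_0|\le\varepsilon|u|$, so (C1) holds for $L\ge2$.

Write $\Sigma=\sum_i\eta_iK_i$ with $K_i\succeq0$. Any two such matrices on the larger box are comparable within a factor $4B$. At $\theta_0$ we have $|\mu_c|=1$ and $\|A_i\|_F\le\sqrt2$. Since $\partial_cm$ and $\partial_i\Sigma$ are constant, these norms are bounded everywhere. Linearity also gives
$$|u|^2=|\Sigma_0^{-1/2}(m-m_0)|^2+\tfrac12\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F^2+|\eta-\eta_0|^2.\tag{18}$$
The last term is bounded, so (C2) holds.

For every $h\in\mathbb R^r$ we have $\pm\sum_ih_iK_i\preceq2|h|\Sigma$. Hence $\|A_i\|\le2\varepsilon$. The other terms in (C3) vanish.

The weights do not depend on $\alpha$, so $v_c=v_{ic}=0$. By (15) and (17),
$$|v_{ij}|\le|A_iv_j+A_jv_i|\le2\varepsilon(|v_i|+|v_j|).$$
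Put $Q(u)=\sum_i|v_i|^2$. Then $Q(0)=\Delta(\theta_0)$ and
$$|\partial_jQ|=\Big|\sum_i\big(2v_i^\top v_{ij}+v_i^\top A_jv_i\big)\Big|\le C\varepsilon Q.$$
Grönwall's inequality gives
$$e^{-C\varepsilon|u|}\Delta(\theta_0)\le Q(u)\le e^{C\varepsilon|u|}\Delta(\theta_0).\tag{19}$$

If $\Delta(\theta_0)=0$, then $\omega$ is constant and $\hat f_{\rm ML}=f^\circ$ attains the HCRB. Otherwise $\Delta>0$ everywhere, and (C4) holds with $W=\Delta(\theta_0)$. The upper bound is then (11).

For the lower bound, let $\eta_0$ be the centre of $\mathcal E$. The density $\rho$ from the proof of (12) is then supported in $\mathcal E$. On its support, (19) gives $\Delta\ge Q/2\ge c_0W$. By (14) and case (ii) of Result 2,
$$\sup_\alpha\big\langle\mathrm{MSE}(\hat f)-\mathrm{HCRB}\big\rangle\ge\frac{\langle\Delta\rangle}{1+C\varepsilon^2}.$$
The supremum of the ratio is at least the ratio of the averages, which proves the claim. ∎

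### 4.2 Dense sampling with an unknown length scale

Return to Example 1, with $\eta=(\eta_1,\sigma^2)$. We estimate all four hyperparameters jointly, with $(\eta_1,\sigma^2,\kappa)$ restricted to a fixed compact box in $(0,\infty)^3$ with nonempty interior.

**Result 5.** *At every interior point of the box and for every $\alpha$, as $N\to\infty$,*
$$\mathrm{MSE}(\hat f_{\rm ML})=\sigma^2_{\star|y}+\frac{\sigma^2}{(2\nu+1)N}+o(N^{-1}).$$
*For every nonempty open subset $\mathcal O$ of the box,*
$$\liminf_{N\to\infty}\ \inf_{\hat f}\ \sup_{\mathbb R\times\mathcal O}\ \frac{N}{\sigma^2}\big[\mathrm{MSE}(\hat f)-\sigma^2_{\star|y}\big]\ge\frac1{2\nu+1}.$$

*Proof.* The matrix $\Sigma$ and its derivatives are circulant. For $-N/2<n\le N/2$, the eigenvalues of $K$ are
$$\lambda_n=N\eta_1\sum_{n'\equiv n\ (\mathrm{mod}\ N)}(\kappa^2+n'^2)^{-\gamma/2}\asymp N(1+|n|)^{-\gamma}.$$
Put $t_n=\lambda_n/(\lambda_n+\sigma^2)$, $\chi_n=\partial\ln\lambda_n/\partial\kappa$ and $N_\gamma=N^{1/\gamma}$. Uniformly on the box,
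$$|\chi_n|\le\frac C{1+n^2},\qquad1-t_n\le\frac{C(1+|n|)}{N_\gamma}.\tag{20}$$
Dominated convergence gives, again uniformly, for $s=1,2,3$,
$$\frac1{N_\gamma}\sum_nt_n^s\to\Big(\frac{\eta_1}{\sigma^2}\Big)^{1/\gamma}I_s,\qquad I_s=\int_{\mathbb R}\frac{dx}{(1+|x|^\gamma)^s}.$$
Integration by parts shows that $I_2=2\gamma(I_2-I_3)$.

The whitened derivatives of $\Sigma$ with respect to $\eta_1$, $\sigma^2$ and $\kappa$ have eigenvalues $t_n/\eta_1$, $(1-t_n)/\sigma^2$ and $t_n\chi_n$. In the original coordinates, therefore,
$$J_{11}=\frac{\sum_nt_n^2}{2\eta_1^2}\asymp N_\gamma,\qquad J_{22}\asymp N,\qquad J_{12}=O(N_\gamma).$$
Since $N_\gamma=o(N)$, it follows that $J+I\asymp\operatorname{diag}(N_\gamma,N)$, that $P_{11}\sim1/J_{11}$, and that $P_{12},P_{22}=O(1/N)$.

The vector $\omega$ is a column of the circulant matrix with eigenvalues $t_n$ for $n\ne0$ and $1$ for $n=0$. For any first or second derivative $\partial$,
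$$|\Sigma^{1/2}\partial\omega|^2=\frac{\sigma^2}N\sum_{n\ne0}\frac{(\partial t_n)^2}{1-t_n}.\tag{21}$$
The gradient of $t_n$ in $(\eta_1,\sigma^2,\kappa)$ is $t_n(1-t_n)(1/\eta_1,-1/\sigma^2,\chi_n)$. Hence, uniformly on the box,
$$\Delta\sim\frac{2\sigma^2}N\,\frac{\sum_{n\ne0}t_n^2(1-t_n)}{\sum_nt_n^2}\sim\frac{2\sigma^2}{N}\,\frac{I_2-I_3}{I_2}=\frac{\sigma^2}{\gamma N}.\tag{22}$$

It remains to check the conditions for large $N$, with $\varepsilon=CN_\gamma^{-1/2}$ and $W=C/N$.

- Condition (C1) holds for large $L$. For the lower bound, centre the coordinates in $\mathcal O$ and enlarge $L$ so that the covariance parameters in $\mathcal B$ stay in $\mathcal O$.
- The form of $J$ gives $\|A_i\|_F\le C$, and the eigenvalues above give $\|A_i\|\le C\varepsilon$. Since $\sum_n|\chi_n|\le C$, we also have $\|A_\kappa\|_F\le C$ and $\|A_{i\kappa}\|_F+|\operatorname{tr}(A_iA_\kappa)|\le C\varepsilon$. The remaining terms in (C3) vanish.
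- The matrices $\Sigma$ are comparable across the box. Identity (18) holds at $\kappa=\kappa_0$, and varying $\kappa$ changes the whitened covariance by $O(1)$ in Frobenius norm. This gives (C2).
- By (20) and (21), $|v_\kappa|^2+|v_{i\kappa}|^2\le CN^{-1}\sum_n(1-t_n)\chi_n^2\le C\varepsilon^2/N$. Also $|v_{ij}|^2\le C\varepsilon^4N^{-1}\sum_nt_n^2\le C\varepsilon^2/N$. The weights do not depend on $\alpha$, so (C4) holds.

Both claims follow from Result 3, (22) and $g^\top M^{-1}g=O(N^{-2})$. ∎

### 4.3 Nonlinear mean functions

Consider a Matérn kernel of fixed smoothness on a Euclidean space, with amplitude, length scale and noise variance all included in $\eta$. Let $\theta$ range over a fixed compact box on which these three parameters are positive, and let $\theta_0$ be interior. Assume the following, uniformly in $N$ and on the box:

- the first two $\alpha$-derivatives of the mean function are bounded in $x$;
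- the weights $w$ are bounded in $\ell_1$-norm;
- for every pair $\theta,\theta'$, the discrepancy $\delta$ between them is at least $c_0\sqrt N|\theta-\theta'|$.

The last assumption is an identifiability condition of the kind used for growing domains. We check that Result 3 applies with $\varepsilon\asymp N^{-1/2}$ and $\bar W\asymp N^{-1}$.

The first two $\eta$-derivatives of the spectral density are bounded by a constant times the density itself. The corresponding derivatives of the joint covariance $\bar\Sigma$ of $(y,f_\star)$ therefore lie between $-C\bar\Sigma$ and $C\bar\Sigma$. Together with the assumptions and $\Sigma\succeq c_0I$, this gives $M,J\asymp NI$ in the original coordinates. Conditions (C1)–(C3) follow, using $\|\cdot\|_F\le\sqrt N\|\cdot\|$.

In the coordinates $u$, we have $M\asymp I$. The entries of $D$ and $d_\star$ are $O(\varepsilon)$, and those of their derivatives are $O(\varepsilon^2)$. Thus $|g|$, $|a|$ and $\|\partial_cD\|$ are $O(\varepsilon)$, and (3) gives $(\partial_cD)^\top\omega=O(\varepsilon^2)$.

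Since $\operatorname{Var}(f_\star-\omega^\top y)=\mathrm{HCRB}=O(1)$, the bounds on the derivatives of $\bar\Sigma$ give
$$\big|\Sigma^{-1/2}\big(\partial_ik_\star-(\partial_i\Sigma)\omega\big)\big|=O(\varepsilon),\qquad\big|\Sigma^{-1/2}\big(\partial_i\partial_jk_\star-(\partial_i\partial_j\Sigma)\omega\big)\big|=O(\varepsilon^2).$$
Now (15) and (16) yield $|v_i|+|\partial_ia|=O(\varepsilon)$ and $|v_c|=O(\varepsilon^2)$. Then (17) yields $|v_{il}|=O(\varepsilon^2)$, which proves (C4).

Thus $\mathrm{MSE}(\hat f_{\rm ML})=\mathrm{HCRB}+\Delta+O(N^{-3/2})$, and no predictor stays below $\mathrm{HCRB}+\Delta-CN^{-2}$ throughout the box.

## 5 Discussion

Learning the covariance function has a cost that no predictor can avoid, and the HCRB omits it. Result 2 bounds this cost from below for any smooth model and any sample size. Results 3–5 identify it as $\Delta$ and show that maximum likelihood incurs no more, to leading order. The classical trace approximation for plug-in predictors is therefore a minimax limit, and it can exceed the correction in the HCRB by a factor of order $N$.

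Attainability was proved under (C1)–(C4), with covariance matrices that stay within a bounded factor of one another, and we did not track the constants in the remainders. The accuracy of $\mathrm{HCRB}+\Delta$ evaluated at the learned hyperparameters is a separate question that is not treated here.

## Appendix A: Error of the maximum likelihood predictor

We prove (11). Probabilities are taken under $\theta_0$, and $\|\cdot\|_k$ is the $L^k$ norm. Let $d=\dim u$ and $k=8d$. Write $\ell(u)$ for the log-likelihood and $\hat u$ for its maximizer, which exists because (C2) forces $\ell\to-\infty$ as $|u|\to\infty$. The localization in Step 2 follows the method of Ibragimov and Has'minskii (1981).

**Step 1: derivatives of the likelihood.** The vector $z_u=\Sigma^{-1/2}(y-m)$ is Gaussian, with mean $\bar z_u=\Sigma^{-1/2}(m_0-m)$ and covariance $\Omega_u=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. The spectrum of $\Omega_u$ lies in $[1/L,L]$. Integrating (C2) along a segment gives
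$$\delta(u)=|\bar z_u|+\|\Omega_u-I\|_F\le C|u|.$$
The standard moment bounds for Gaussian linear and quadratic forms therefore give, for a vector $v$ and a symmetric matrix $X$,
$$\|v^\top z_u\|_{2k}\le C(1+|u|)|v|,\qquad\|z_u^\top Xz_u-\operatorname{tr}X\|_{2k}\le C(1+|u|)^2\|X\|_F.\tag{A.1}$$

With $X_{il}=A_{il}-A_iA_l-A_lA_i$, differentiation gives
$$\begin{aligned}\partial_l\ell&=\mu_l^\top z_u+\tfrac12(z_u^\top A_lz_u-\operatorname{tr}A_l),\\
\partial_l\partial_i\ell&=-\tfrac12\operatorname{tr}(A_iA_l)-\mu_l^\top A_iz_u+\tfrac12(z_u^\top X_{il}z_u-\operatorname{tr}X_{il}).\end{aligned}$$
Conditions (C2) and (C3) give $|A_i\mu_l|+\|X_{il}\|_F\le C\varepsilon$. By (C1), (C3) and (13),
$$\tfrac12\operatorname{tr}(A_iA_l)=\mathbf 1_{i=l}+O(\varepsilon(1+|u|)).$$
Consequently,
$$\|\partial_l\ell\|_{2k}\le C(1+|u|)^2,\qquad\|\partial_l\partial_i\ell+\mathbf 1_{i=l}\|_k\le C\varepsilon(1+|u|)^2.\tag{A.2}$$

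**Step 2: localization.** We use a form of Morrey's inequality. If $S\subset\mathbb R^d$ is compact and convex with nonempty interior, and $F$ is continuously differentiable, then
$$\sup_S|F-\operatorname{av}_SF|\le2\operatorname{diam}(S)\big(\operatorname{av}_S|\nabla F|^k\big)^{1/k},\tag{A.3}$$
where $\operatorname{av}_S$ is the average over $S$. To see this, fix $u\in S$ and let $V$ be uniform on $S$. The point $u+t(V-u)$ has density at most $t^{-d}$ relative to the uniform law. Integrate the gradient along the segment, apply Hölder's inequality, and use $\int_0^1t^{-d/k}dt\le2$.

Let $Z(u)=e^{\ell(u)-\ell(0)}$. The Hellinger affinity of two Gaussian laws is
$$\mathbb EZ(u)^{1/2}=\frac{(\det\Omega_u)^{1/4}}{\det\big((I+\Omega_u)/2\big)^{1/2}}\exp\Big(-\tfrac14\bar z_u^\top(I+\Omega_u)^{-1}\bar z_u\Big).$$
Since the spectrum of $\Omega_u$ lies in $[1/L,L]$, this is at most $e^{-c_0\delta(u)^2}$. By (C2), it is at most $Ce^{-c_0|u|^2}$, with a smaller $c_0$.

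Cover $\mathcal U$ by those of its intersections with closed unit lattice cubes that have nonempty interior. On each such set $S$, apply (A.3) to $F=Z^{1/(4k)}$. Since $Z(\hat u)\ge1$,
$$\Pr(\hat u\in S)\le\mathbb E\sup_SZ^{1/4}\le C\operatorname{av}_S\mathbb E\big[Z^{1/4}(1+|\nabla\ell|^k)\big]\le C\sup_Se^{-c_0|u|^2}.$$
The last step uses Cauchy–Schwarz and (A.2). Summing over the cubes gives
$$\Pr(|\hat u|\ge t)\le Ce^{-c_0t^2}\qquad(t\ge0).\tag{A.4}$$

**Step 3: evaluation at $\hat u$.** Suppose that a continuously differentiable random function satisfies $F(0)=0$ and $\|\partial_lF(u)\|_k\le\beta e^{C|u|}$ for all $l$ and $u$. Apply (A.3) on $S_n=\mathcal U\cap\{|u|\le n\}$ to obtain $\|\sup_{S_n}|F|\|_k\le Cn\beta e^{Cn}$. Hölder's inequality and (A.4) then give
$$\|F(\hat u)\|_4\le\sum_{n\ge1}Cn\beta e^{Cn}\Pr(|\hat u|\ge n-1)^{1/8}\le C\beta.\tag{A.5}$$

**Step 4: linearization of the estimator.** Let $s_i=\partial_i\ell(0)$. By (A.2), inequality (A.5) applies to
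$$F(u)=\partial_i\ell(u)-s_i+u_i$$
with $\beta=C\varepsilon$.

On the event $|\hat u|<1/(L\varepsilon)$, the point $\hat u_\eta$ is interior, so $\partial_i\ell(\hat u)=0$ and $F(\hat u)=\hat u_i-s_i$. By (A.4), the complementary event has probability at most $C\varepsilon^8$. Also $\|\hat u_i-s_i\|_8\le C$. Therefore
$$\|\hat u_i-s_i\|_4\le C\varepsilon.\tag{A.6}$$

**Step 5: linearization of the predictor.** The identities $D^\top\omega=d_\star$ and $D^\top\partial_i\omega=0$ give
$$\partial_lf^\circ=v_l^\top z_u,\qquad\partial_l\partial_if^\circ=v_{il}^\top z_u.$$
Put $Y_i=v_i(0)^\top z_0$ and
$$F(u)=f^\circ(u)-f^\circ(0)-\sum_iu_iY_i.$$
Then $\partial_cF=v_c^\top z_u$, while $\partial_iF$ is obtained by integrating $\partial_l\partial_if^\circ$ from $0$ to $u$. By (C4) and (A.1), inequality (A.5) applies with $\beta=C\varepsilon\sqrt W$.

Since $\|Y_i\|_4\le C\sqrt W$, combining this with (A.6) gives
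$$\Big\|\hat f_{\rm ML}-f^\circ(0)-\sum_iY_is_i\Big\|_2\le C\varepsilon\sqrt W.$$

At $u=0$ we have $G=I$. Thus $\sum_iY_is_i=T+\sum_iv_i^\top A_iz_0$, with $T$ as in (9), and the last sum has $L^2$ norm at most $C\varepsilon\sqrt W$. The information matrix for $u_\eta$ is $I-P(\theta_0)=I+O(\varepsilon^2)$, and $\tau\le C\varepsilon^2$. By (10),
$$\hat f_{\rm ML}-f^\circ(0)=T+R,\qquad|\mathbb ET^2-\Delta|\le C\varepsilon^2W,\qquad\|R\|_2\le C\varepsilon\sqrt W.$$

**Step 6: conclusion.** Since $T$ is orthogonal to $s_\alpha$, the expansion in the proof of Result 1 gives
$$\mathrm{MSE}(\hat f_{\rm ML})=\mathrm{HCRB}+\mathbb E(T+R)^2+2\,\mathbb E[R\,a^\top s_\alpha].$$
The second term is $\Delta+O(\varepsilon W)$. The third has absolute value at most $C\varepsilon(Wg^\top M^{-1}g)^{1/2}$. This proves (11) for a general mean.

For a linear mean, the third term is zero. Indeed, the fitted covariance parameters depend on $y$ only through its projection onto $\ker D^\top$. By (4), so does
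$$T+R=\big(\omega(\hat\theta)-\omega(\theta_0)\big)^\top y.$$
This projection is independent of $s_\alpha$, so $\mathbb E[R\,a^\top s_\alpha]=\mathbb E[(T+R)\,a^\top s_\alpha]=0$. ∎
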